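# Non-ignorable missing data without a logistic model: root-$N$ and efficient estimation under a location-shift model with unknown errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qin and Liu proved asymptotic normality of a two-step estimator of the mean of a non-ignorably missing outcome. They assumed a logistic missingness probability and a location-shift model, with unknown error distribution, for the respondents. We show that the logistic model can be removed when a continuous instrument is available. The odds of missingness may be unbounded and discontinuous in the outcome, and the error distribution remains unknown. Under completeness and regularity conditions, our estimator is root-$N$ consistent and asymptotically normal whenever a balancing equation has a solution with a finite weighted second moment. No smoothness of that solution and no source condition is needed. For bounded covariates and locally positive odds, solvability is also necessary, and a modified estimator attains the semiparametric efficiency bound. The same construction attains the bound in the logistic model, where the two-step estimator generally does not.

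## 1. Introduction

An outcome $Y$ is non-ignorably missing if the chance of observing it depends on its own value, even given a fully observed covariate $X$. Let $R=1$ if $Y$ is observed and $R=0$ otherwise. We wish to estimate $\tau=E(Y)$ from $N$ independent copies of $(X,R,RY)$.

Most methods specify the missingness probability parametrically (Wang, Shao and Kim, 2014; Morikawa and Kim, 2021). Liu, Li and Qin (2022) combined a logistic missingness model with a parametric model for the respondents' outcomes. Li, Qin and Liu (2025), henceforth LQL, weakened the second model to a regression with independent errors of unknown distribution. Their Theorems 1 and 2 give the normal limits of the resulting estimators. The logistic model is essential to those theorems, and it is the assumption that can be checked only indirectly.

A second line of work leaves the mechanism unspecified and uses an instrumental, or shadow, variable. Identification then follows from completeness (D'Haultfœuille, 2010; Miao et al., 2019), but estimation is an ill-posed inverse problem. Zhao and Ma (2022) handled it with a fully parametric outcome regression. Without one, root-$N$ estimation requires a representer equation to be solvable (Severini and Tripathi, 2012), and the available sufficient conditions ask for more. Li, Miao and Tchetgen Tchetgen (2023) assumed compact supports, a Hölder-smooth solution, and a second smooth representer associated with the inverse propensity. Bennett et al. (2023) assumed a source condition, which places a solution in the range of a power of the operator, together with complexity bounds.

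In this paper we keep LQL's outcome model and remove their logistic model. Section 2 shows that their estimator can then be inconsistent. Section 3 gives an estimator that is asymptotically normal without smoothness in the outcome and without a source condition (Theorem 2). It also bounds the error when the representer equation is unsolvable (Theorem 1), shows that solvability is necessary (Theorem 3), and establishes efficiency both with and without the logistic model (Theorem 4).

We use several existing ideas: minimax balancing weights (Hirshberg, Maleki and Zubizarreta, 2019; Hirshberg and Wager, 2021), least-squares fitting of a ratio (Kanamori, Hido and Sugiyama, 2009), and sample splitting (Schick, 1986). We also use the root-$N$ estimability of convolutions (Frees, 1994; Schick and Wefelmeyer, 2004); see Müller (2009) for independent errors under ignorable missingness. The difficulty here is that the functions to be balanced depend on the error density, which is estimable only at a slower rate. Proofs are in the supplementary material.

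## 2. Sensitivity to the logistic model

Let $x_1$ be a subvector of $x$, and suppose that for some finite $w\ge0$,
$$
{\rm pr}(R=1\mid x,y)=1/\{1+w(x_1,y)\}. \tag{1}
$$
Given $R=1$, suppose that
$$
Y=\mu(X;\xi_0)+\epsilon, \tag{2}
$$
where $\epsilon$ is independent of $X$ and has mean zero, variance $\sigma^2$ and unknown density $f$. Write $U=\mu(X;\xi_0)$, $u=\mu(x;\xi_0)$, $\eta={\rm pr}(R=1)$, and
$$
Th(x)=\int h(x_1,u+e)f(e)\,de,\qquad Sh(x)=\int e\,h(x_1,u+e)f(e)\,de.
$$
Put $m=Tw$ and $M=1+m$. By Bayes' formula, $\pi(x)={\rm pr}(R=1\mid x)=1/M(x)$. Since $\tau=E[RY\{1+w(X_1,Y)\}]$,
$$
\tau=E(U)+E(\pi\,Sw). \tag{3}
$$

LQL take $w=\exp(\alpha_0+x_1^\top\beta_0+\gamma_0y)$. The last term in (3) is then $(1-\eta)M_1'(\gamma_0)/M_1(\gamma_0)$, where $M_1(z)=E(e^{z\epsilon})$. They estimate $\gamma_0$ by logistic regression of $R$ on $X_1$ and the fitted $U$.

For illustration, let $x_1$ be empty and $w(y)=(3y^2-2y+3)/30$. Among respondents, let $Y=X+\epsilon$ with $\epsilon\sim N(0,1)$ and $X\sim\frac23N(-1,1)+\frac13N(2,1)$. Then $m=(3u^2-2u+6)/30$ and $Sw=(6u-2)/30$. The first three moments of $X$ given $R=1$ are $0,3,2$, so
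$$
\eta=2/3,\qquad E(X\mid R=0)=E(X\mid R=1)=0,\qquad \tau=-2/45.
$$
Because the two group means agree, the fitted logistic slope tends to zero. LQL's estimator therefore tends to $0\ne\tau$.

Nevertheless, $\tau$ can be recovered. For normal errors, Stein's identity gives $Sw=\sigma^2\partial_um$, so that $\tau=E(U)-\sigma^2E(\partial_u\log\pi)$ for every mechanism. The next section develops an estimator that does not require $f$ to be known.

## 3. Semiparametric approach

Choose $v(y)=(1+|y|)^{a_1}e^{a|y|}$ with $a_1,a\ge0$. Choose also a separable reproducing kernel Hilbert space $\mathcal G$ of functions of $x_1$ with measurable kernel $K$, and put $\kappa(x_1)=K(x_1,x_1)^{1/2}$. Let $\mathcal H$ be the Hilbert space with norm
$$
\|h\|^2=\int\|h(\cdot,y)\|_{\mathcal G}^2\,v(y)^{-2}\,dy.
$$
Membership in $\mathcal H$ requires no continuity in $y$. For discrete $X_1$ with finite support, $\mathcal G$ may contain all functions. For $X_1\in[0,1]^d$, it may be any Sobolev space of order above $d/2$.

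We treat two models together. In each, $w=J\omega_0$ for a bounded linear map $J$ from a Hilbert space $\mathcal K$ into $\mathcal H$.

* **Unrestricted model.** The odds $w$ is any nonnegative element of $\mathcal H$. Here $\mathcal K=\mathcal H$ and $J$ is the identity.
* **Logistic model.** The odds is that of LQL. With $\theta=(\beta,\gamma)$, put $J_\theta\omega=e^{x_1^\top\beta+\gamma y}(1,x_1^\top,y)\omega$ and $J=J_{\theta_0}$, so that $\mathcal K$ is Euclidean. We require $a>|\gamma_0|$ and that $\beta\mapsto e^{x_1^\top\beta}$ be twice continuously differentiable into $\mathcal G$. The latter holds for $K(x_1,x_1')=\exp(tx_1^\top x_1')$, $t>0$.

Put $\bar v(e)=(1+|e|)v(e)$, $\|g\|_*=\|\bar vg\|_{L^2(\mathbb R)}$, $\dot\mu=\nabla_\xi\mu(X;\xi_0)$ and $\bar\mu=E(\dot\mu\mid R=1)$. The letter $C$ denotes a generic constant.

**Assumption 1.**

(a) The function $f\bar v^2$ is bounded and integrable, and $f$ has weak derivatives with $\|f'\|_*+\|f''\|_*<\infty$.

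(b) For some $r>0$, $\mu(x;\cdot)$ is continuously differentiable on $\|\xi-\xi_0\|\le r$, with gradient norm at most $G(x)$. A known function $V\ge1$ satisfies $E(U^2+V^2)<\infty$ and
$$
(1+\kappa)\,v(u)\,(1+G)^3\,v(rG)\le CV.
$$

(c) An estimator $\hat\xi$ is available that is asymptotically linear with a centred, square-integrable influence function $\chi$.

(d) In the unrestricted model, $U$ has a bounded density. In the logistic model, a root-$N$ consistent estimator $\hat\theta$ is available.

Under the conditions of LQL's Theorem 1, their estimators can serve as $\hat\xi$ and $\hat\theta$.

### 3.1 Parameter identifiability

Write $\|c\|_V^2=E\{c(X)^2V(X)^4\}$.

**Assumption 2 (completeness).** If $TJ\omega=0$ almost surely, then $\omega=0$.

**Assumption 3 (balance).** There is a function $c$ with $\|c\|_V<\infty$ such that
$$
E(c\,Th)=E(\pi\,Sh)\quad\text{for all }h\in J\mathcal K. \tag{4}
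$$

Equation (4) is the representer equation of this problem. It gives $\tau=E(U+cm)$.

In the logistic model, $TJ\omega$ is $m$ times a linear combination of $1$, $X_1$ and $U+M_1'(\gamma_0)/M_1(\gamma_0)$. Assumption 2 is therefore LQL's identifiability condition. It implies Assumption 3, because (4) is then a finite linear system of full rank. For the unrestricted model we have the following sufficient conditions.

**Proposition 1.** *Consider the unrestricted model under Assumption 1(a)–(b). Suppose that $U$ has a conditional density $p(u\mid x_1)$ and that no nonzero element of $\mathcal G$ vanishes almost surely. Put $q=\pi p$, a function of $(x_1,u)$. Assumptions 2 and 3 hold in each of the following cases.*

*(i) The density $f$ is normal, $p(\cdot\mid x_1)$ is absolutely continuous on $\mathbb R$, and $E\{V^6+V^4(\partial_u\log p)^2\}<\infty$.*

*(ii) For some $a'\ge a$, $E(|\epsilon|^je^{a'|\epsilon|})<\infty$ for all $j$. On $|{\rm Re}\,z|\le a'$, $M_1$ has no zero, and $M_1'/M_1$ and each of its derivatives grow at most polynomially. Moreover, $E(V^4)<\infty$, $|\partial_u^jq|\le C_jq$ for all $j$, and*
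$$
q(x_1,u-t)\le C(1+|t|)^Ce^{a'|t|}q(x_1,u).
$$

Case (i) covers the covariates and normal errors of LQL's Example 1 for every nonnegative $w\in\mathcal H$. One may take $K=\exp(x_1x_1'/20)$ and $V=\exp(\|x\|^2/20)$. Case (ii) with $a=a'=0$ covers their normal-mixture errors when $w$ is bounded, $E(V^4)<\infty$, and $p(\cdot\mid x_1)$ is a translate of a fixed Student density.

### 3.2 Estimation of $\tau$

For a function $g$ on $\mathbb R$, let $\Lambda(x;g)\in\mathcal H$ be the function $(x_1',y)\mapsto K(x_1,x_1')v(y)^2g(y-u)$. Since $v(s+t)\le v(s)v(t)$,
$$
\langle h,\Lambda(x;g)\rangle=\int h(x_1,u+e)g(e)\,de,\qquad \|\Lambda(x;g)\|\le\kappa\,v(u)\|vg\|_{L^2}. \tag{5}
$$
With $\iota(e)=e$, put
$$
\Phi=\Lambda(\cdot;f),\qquad \Psi=\Lambda(\cdot;\iota f),\qquad \phi=J^*\Phi,\qquad b=J^*E(R\Psi).
$$
Then (4) reads $E(c\phi)=b$.

Divide the data into four folds of size $n=\lfloor N/4\rfloor$, and let $P_j$ denote the average over fold $j$. Put $\|c\|_n^2=P_4(c^2V^4)$.

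In step 1, compute $\hat\xi$ from fold 1. In the logistic model, also compute $\hat\theta$ and set $\hat J=J_{\hat\theta}$. Otherwise set $\hat J=J$.

In step 2, compute the kernel density estimator $\hat f$ of the respondents' residuals in fold 2. Use a symmetric $C^1$ density $k$ supported on $[-1,1]$ and bandwidth $s=n^{-3/10}$. Substituting $(\hat\xi,\hat f)$ for $(\xi_0,f)$ gives $\hat\Phi$, $\hat\Psi$ and $\hat\phi=\hat J^*\hat\Phi$.

In step 3, put $\hat b=\hat J^*P_3(R\hat\Psi)$ and choose weights for the units in fold 4:
$$
\hat c=\arg\min_{c\in\mathbb R^n}\Big\{n\|\hat b-P_4(c\hat\phi)\|^2+\|c\|_n^2\Big\}. \tag{6}
$$

In step 4, put $d_i=|\hat c_i|/(1+\|\hat c\|_n)+V(X_i)^{-2}$ and $M_\omega=1+\langle\omega,\hat\phi\rangle$. Compute
$$
\hat\omega=\arg\min_{\omega\in\mathcal K}\Big[P_4\{d(RM_\omega^2-2M_\omega)\}+n^{-1/2}\|\omega\|^2\Big]. \tag{7}
$$
With $\hat M=M_{\hat\omega}$, set
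$$
\hat\tau^{(1)}=P_4\big[\mu(X;\hat\xi)+\hat c\{\hat M(2-R\hat M)-1\}\big].
$$
The estimator $\hat\tau$ averages this quantity over the four cyclic rotations of the folds.

**Remark 1.** Problems (6) and (7) are ridge regressions and reduce to linear systems of order at most $n$. For a fixed function $\tilde M$, we have $E\{\tilde M(2-R\tilde M)\mid X\}=M-\pi(\tilde M-M)^2$. Weighting (7) by $|\hat c|$ controls exactly this quadratic error, which is why no smoothness or boundedness of $c$ is needed.

### 3.3 Asymptotics

**Theorem 1.** *In either model, under Assumption 1, $\hat\tau-\tau=O_p(\rho_n)$, where*
$$
\rho_n=\inf_c\big\{\|E(c\phi)-b\|+n^{-1/2}(1+\|c\|_V)\big\}.
$$
*Assumption 2 implies $\rho_n\to0$, and Assumption 3 implies $\rho_n=O(n^{-1/2})$.*

To state the limit distribution, put $\zeta=1-RM(X)$ and
$$
\lambda_c(e)=E\{(\pi e-c)\,w(X_1,U+e)\},
$$
$$
\Gamma(c)=-E\Big\{(\dot\mu-\bar\mu)\int(\pi e-c)\,w(X_1,U+e)f'(e)\,de\Big\}.
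$$

**Theorem 2.** *In either model, suppose that Assumptions 1–3 hold. Let $c_0$ be the solution of (4) with the smallest $\|\cdot\|_V$. Then*
$$
\sqrt N(\hat\tau-\tau)=N^{-1/2}\sum_{i=1}^N\psi_i+o_p(1)\ \longrightarrow\ N\{0,E(\psi^2)\}
$$
*in distribution, where*
$$
\psi=U+R\,Sw-\tau+c_0M\zeta+R\lambda_{c_0}(\epsilon)/\eta+\{\eta\bar\mu+\Gamma(c_0)\}^\top\chi. \tag{8}
$$

If $E(\psi^2)>0$, subsampling gives asymptotically exact confidence intervals. It requires only a continuous limit law and a subsample size that tends to infinity and is $o(N)$ (Politis and Romano, 1994).

The next result adapts the necessity argument of Severini and Tripathi (2012). It takes its sharpest form under the following condition, intended for bounded covariates.

**Assumption 4.** Assumption 1(b) holds with $V\equiv1$, and this choice is used. For every $t$, $w$ is bounded away from zero on $\{(x_1,y):|y|\le t\}$.

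Let $\mathcal D=\{h\in\mathcal H:|h|\le Cw\text{ for some }C\}$. For $h\in\mathcal D$ and small $t$, let ${\rm pr}_t$ be the law with odds $w+th$ and with $f$, $\xi_0$ and the law of $X$ unchanged. Denote its outcome mean by $\tau_t$.

**Theorem 3.** *Consider the unrestricted model under Assumption 1(a)–(b). Suppose that no $c$ with $E\{m(cM-\pi Sw)^2\}<\infty$ satisfies (4) for all $h\in\mathcal D$. Then for every $A>0$ there is an $h\in\mathcal D$ such that every estimator sequence $\tilde\tau$ satisfies*
$$
\liminf_{N\to\infty}\ \max_{t\in\{0,N^{-1/2}\}}{\rm pr}_t\big(\sqrt N|\tilde\tau-\tau_t|>A\big)\ge1/4.
$$
*Under Assumption 4, the supposition is equivalent to the failure of Assumption 3.*

Thus, under Assumptions 1, 2 and 4, either $\hat\tau$ is root-$N$ asymptotically normal, or no estimator is locally uniformly root-$N$ consistent even with $f$, $\xi_0$ and the law of $X$ known.

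### 3.4 Efficiency

Suppose that the first coordinate of $\xi$ is an additive intercept and that $E(R\dot\mu\dot\mu^\top)$ is nonsingular. Put $\varsigma=-f'/f$ and suppose that $I_f=E\{\varsigma(\epsilon)^2\}<\infty$. Let $I_1=\eta I_f{\rm var}(\dot\mu\mid R=1)$. Its first row and column vanish, and $I_1^+$ is obtained by inverting the remaining block.

We take $\hat\xi$ to be an efficient estimator in the respondents' regression (2), meaning that
$$
\chi=(I_1+\eta\bar\mu\bar\mu^\top/\sigma^2)^{-1}R\{(\dot\mu-\bar\mu)\varsigma(\epsilon)+\bar\mu\epsilon/\sigma^2\}. \tag{9}
$$
See Bickel (1982) and Schick (1993) for constructions. Define
$$
Q(c)=E\{m(cM-\pi Sw)^2\}+\Gamma(c)^\top I_1^+\Gamma(c).
$$

To estimate $Q$, run steps 1–4 within fold 1 and call the resulting $\hat J\hat\omega$ the pilot $\tilde w$. Substitute $(\tilde w,\hat\xi,\hat f)$ in $Q$, truncate the estimate of $m$ below at $1/n$, and replace the outer expectations by $P_4$. Estimate $\eta$, $\bar\mu$ and ${\rm var}(\dot\mu\mid R=1)$ from fold 3, and $I_f$ by $\int\hat f'^2/(\hat f+1/\log n)$. Call the result $\hat Q$. Let $\hat\tau_{\rm eff}$ be the estimator obtained when $\hat Q(c)$ replaces $\|c\|_n^2$ in (6).

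**Theorem 4.** *In either model, suppose that Assumptions 1–4 and the conditions of this subsection hold. Then the conclusion of Theorem 2 holds for $\hat\tau_{\rm eff}$, with $c_0$ the minimizer of $Q$ among the solutions of (4). The resulting $\psi$ is the efficient influence function for $\tau$ in that model.*

**Remark 2.** In the logistic model, LQL's estimator solves smooth unbiased estimating equations and is regular. Its asymptotic variance is therefore at least that of $\hat\tau_{\rm eff}$. The inequality is strict if $f$ is not normal and $\Gamma(c_0)\ne0$. Indeed, on $\{R=1\}$ the interaction between $X$ and $\epsilon$ is linear in $\epsilon$ in their influence function, whereas in the efficient one it is a nonzero multiple of $\varsigma(\epsilon)$.

## 4. Concluding remarks

Given a continuous instrument and a solvable balancing equation, the location-shift model supports root-$N$ inference without a parametric missingness model. For bounded covariates, the same method gives efficient estimation in LQL's original model.

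Our regularity conditions include a smooth error density and envelope conditions that LQL do not need. Efficiency is proved only under Assumption 4, and the normal limits are pointwise in the underlying law. We have not shown that $\rho_n$ is the optimal rate when Assumption 3 fails, and we have not studied finite-sample performance.

## Supplementary material

### S1. Two lemmas

Write $P$ for expectation over a new observation, $\delta=\hat\xi-\xi_0$, and $D(x)=\mu(x;\hat\xi)-u$. We work on the event, of probability tending to one, that $\|\delta\|\le r$ and fold 2 has $n_1\ge\eta n/2$ respondents. There $|D|\le\|\delta\|G$. Put
$$
\hat B(c)=P_3(R\hat\Psi)-P_4(c\hat\Phi).
$$
"Tight" means asymptotically tight in the norm topology. Normalized sums of centred, square-integrable, i.i.d. elements of a separable Hilbert space are tight, by the central limit theorem.

**Lemma 1.** *Under Assumption 1:*

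*(a) $\sup_x(\|\hat\Phi-\Phi\|+\|\hat\Psi-\Psi\|)/V=o_p(1)$ and $P_4\{\langle w,\hat\Phi-\Phi\rangle^2/V^2\}=O_p(n^{-1})$.*

*(b) For deterministic functions $c_n$,*
$$
\|J^*\hat B(c_n)-b+E(c_n\phi)\|=O_p\{n^{-1/2}(1+\|c_n\|_V)\}.
$$

*(c) If $c$ satisfies Assumption 3, then $\sqrt nJ^*\hat B(c)$ is tight and*
$$
\begin{aligned}
\langle w,\hat B(c)\rangle={}&(P_3-P)(R\,Sw)-(P_4-P)(cm)+P_2\{R\lambda_c(\epsilon)\}/\eta\\
&+\{\Gamma(c)-E(\pi m\dot\mu)\}^\top\delta+o_p(n^{-1/2}).
\end{aligned}
$$

*Proof.* We repeatedly use $\|g(\cdot-t)\|_*\le\bar v(t)\|g\|_*$ and its analogue for the weight $v$.

Condition on fold 1 and the response indicators of fold 2. The residuals $\epsilon_j-D(X_j)$ are then i.i.d., and $\hat f$ has mean
$$
\bar f=E\{f(\cdot+D(X)-sz)\mid R=1\},
$$
where $z$ is independent with density $k$. Taylor's formula gives
$$
\|f(\cdot+t)-f-tf'\|_*\le Ct^2\bar v(t),\qquad \|f'(\cdot+t)-f'\|_*\le C|t|\bar v(t).
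$$
Since $E(z)=0$ and $s^2=o(n^{-1/2})$, dominated convergence yields
$$
\|\bar f-f-\delta^\top\bar\mu f'\|_*=o_p(n^{-1/2}),\qquad\|\bar f'-f'\|_*=O_p(s).
$$
Put $\nu=\hat f-\bar f$. For $j=0,1$, the conditional mean of $\|\nu^{(j)}\|_*^2$ is at most $C/(n_1s^{2j+1})$. Hence
$$
\|\hat f-f\|_*+\|\hat f'-f'\|_*=O_p(n^{-1/20}). \tag{10}
$$

Now $\hat\Phi=\Lambda\{x;\hat f(\cdot-D)\}$ and $\hat\Psi=\Lambda\{x;(\iota\hat f)(\cdot-D)\}$. Apply $g(\cdot-D)-g=-D\int_0^1g'(\cdot-tD)\,dt$ to $g=\hat f$ and $g=\iota\hat f$. By (5), (10) and Assumption 1(b), uniformly in $x$,
$$
\begin{aligned}
\hat\Phi-\Phi&=\Lambda(x;\nu)-(D-\delta^\top\bar\mu)\Lambda(x;f')+V\,o_p(n^{-1/2}),\\
\hat\Psi-\Psi&=\Lambda(x;\iota\nu)-(D-\delta^\top\bar\mu)\Lambda(x;\iota f')-D\Phi+V\,o_p(n^{-1/2}).
\end{aligned} \tag{11}
$$
The terms containing $D$ or $\delta$ are $V\,O_p(n^{-1/2})$. This proves the first claim of (a).

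Because $fv^2$ is bounded,
$$
\int w(x_1,y)^2f(y-t)\,dy\le C\kappa^2v(t)^2\|w\|^2.
$$
By Jensen's inequality, the centred average $\langle w,\Lambda(x;\nu)\rangle$ therefore has conditional variance at most $CV(x)^2/n_1$. Fold 4 is independent of folds 1 and 2, so the second claim follows.

For (b) and (c), condition on folds 1 and 2. By (a),
$$
(P_3-P)\{R(\hat\Psi-\Psi)\}=o_p(n^{-1/2}),\qquad (P_4-P)\{c(\hat\Phi-\Phi)\}=\|c\|_V\,o_p(n^{-1/2}).
$$
Integrate (11), and replace $D$ by $\delta^\top\dot\mu$ using the Cauchy–Schwarz inequality and dominated convergence. This gives
$$
\begin{aligned}
\hat B(c)={}&P_3(R\Psi)-P_4(c\Phi)+P\Lambda\{X;(\pi\iota-c)\nu\}\\
&-P\big[\delta^\top(\dot\mu-\bar\mu)\Lambda\{X;(\pi\iota-c)f'\}+\delta^\top\dot\mu\,\pi\Phi\big]+(1+\|c\|_V)o_p(n^{-1/2}).
\end{aligned} \tag{12}
$$
Only the term containing $\nu$ needs further work.

For $h=J\omega$ we have
$$
E\{h(X_1,U+e)^2/V^2\}\le Cv(e)^2\|\omega\|^2.
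$$
In the logistic model, this follows from $|h|\le C\kappa v\|\omega\|$. In the unrestricted model, the bounded density of $U$ bounds the left side by $C\int\|h(\cdot,y)\|_{\mathcal G}^2v(y-e)^{-2}dy$, and $v(y)\le v(y-e)v(e)$.

Consequently, $\langle\ell_c(e),\omega\rangle=E\{(\pi e-c)(J\omega)(X_1,U+e)\}$ defines a measurable $\mathcal K$-valued function with
$$
\|\ell_c(e)\|\le C(1+\|c\|_V)\bar v(e).
$$
By Fubini's theorem, $J^*P\Lambda\{X;(\pi\iota-c)\nu\}=\int\ell_c\nu$. This is the centred average of the $n_1$ conditionally i.i.d. elements
$$
\int\ell_c\{\epsilon_j-D(X_j)+sz\}k(z)\,dz.
$$
Their second moments are at most $C(1+\|c\|_V)^2$, which proves (b).

For fixed $c$, the integral $\int\|\ell_c(e+t)-\ell_c(e)\|^2f(e)\,de$ is at most $C\bar v(t)^2$. It tends to zero with $t$, because translation is continuous in $L^2$ on bounded intervals, $f$ is bounded, and $f\bar v^2$ controls the tails. By dominated convergence, the elements above may be replaced by $\ell_c(\epsilon_j)$ in the centred average, at a cost of $o_p(n^{-1/2})$. If $c$ solves (4), then $E\ell_c(\epsilon)=b-E(c\phi)=0$, so
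$$
\int\ell_c\nu=P_2\{R\ell_c(\epsilon)\}/\eta+o_p(n^{-1/2}).
$$
Thus (12) expresses $\sqrt nJ^*\hat B(c)$ as three normalized centred sums, a fixed linear function of $\sqrt n\delta$, and an $o_p(1)$ term. It is therefore tight. Taking the inner product with $\omega_0$ proves (c). ∎

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Let $g_n$ and $Z_n$ be arbitrarily dependent random elements of $\mathcal K$. If $\|g_n\|=O_p(1)$, $P_4(R\langle g_n,\hat\phi\rangle^2/V^4)=o_p(1)$, and $Z_n$ is tight, then $\langle g_n,Z_n\rangle=o_p(1)$.*

*Proof.* The positive operator $\Sigma=E(R\phi\otimes\phi/V^4)$ is injective, since $\pi>0$. Its range is therefore dense. By Lemma 1(a) and the law of large numbers for Hilbert–Schmidt operators, $P_4(R\hat\phi\otimes\hat\phi/V^4)\to\Sigma$ in norm, in probability. Hence $\langle g_n,\Sigma g_n\rangle=o_p(1)$ and $\|\Sigma g_n\|=o_p(1)$.

It follows that $\langle g_n,z\rangle=o_p(1)$ for each $z$ in the range of $\Sigma$. By tightness, with arbitrarily high limiting probability $Z_n$ lies within any prescribed distance of a fixed finite set of such $z$. Since $\|g_n\|=O_p(1)$, the claim follows. ∎

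### S2. Proof of Theorem 1

It suffices to treat $\hat\tau^{(1)}$. Put $\hat r=\hat b-P_4(\hat c\hat\phi)$. We have $\|\hat J-J\|=O_p(n^{-1/2})$ and $\|\hat B(c)\|\le O_p(1)(1+\|c\|_n)$. In (6), compare $\hat c$ with a deterministic $c_n$ that attains $\rho_n$ within a factor of two. Lemma 1(b) gives
$$
\|\hat r\|+n^{-1/2}(1+\|\hat c\|_n)=O_p(\rho_n). \tag{13}
$$

Let $\omega_n=w$ in the unrestricted model, and $\omega_n=e^{\alpha_0}(1,(\theta_0-\hat\theta)^\top)^\top$ in the logistic model. By Taylor's formula, $\|\hat J\omega_n-w\|=O_p(n^{-1})$, and $\omega_n\to\omega_0$ in probability. By Lemma 1(a), $m_n=\langle\omega_n,\hat\phi\rangle$ satisfies
$$
\sup_x|m_n-m|/V=o_p(1),\qquad P_4\{(m_n-m)^2/V^2\}=O_p(n^{-1}). \tag{14}
$$
Since $\|d\|_n\le2$, the Cauchy–Schwarz inequality gives
$$
P_4\{d(m_n-m)^2\}\le2\big[P_4\{(m_n-m)^4/V^4\}\big]^{1/2}=o_p(n^{-1/2}). \tag{15}
$$

Let $\mathcal F$ be generated by folds 1–3 and the covariates of fold 4. Both $\hat c$ and $d$ are $\mathcal F$-measurable. Given $\mathcal F$, the $\zeta_i$ in fold 4 are independent and centred, with variances $m(X_i)\le CV(X_i)$. For $\mathcal F$-measurable scalars $t_i$ and Hilbert-space elements $g_i$, therefore,
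$$
E\big\{\|\sqrt nP_4(t\zeta g)\|^2\mid\mathcal F\big\}\le C\|t\|_n^2\max_i\|g_i\|^2/V(X_i)^2. \tag{16}
$$
Write $W(t)=\sqrt nP_4(t\zeta\hat\phi)$. In particular, $\|W(d)\|=O_p(1)$.

For any $\tilde M$,
$$
\tilde M(2-R\tilde M)-1=m+M\zeta+2\zeta(\tilde M-M)-R(\tilde M-M)^2. \tag{17}
$$
Put $\Delta=\hat\omega-\omega_n$. Comparing $\hat\omega$ with $\omega_n$ in (7), and using (15) and (17), gives
$$
\sqrt nP_4\{dR(\hat M-M)^2\}+\|\Delta\|^2\le2\langle W(d)-\omega_n,\Delta\rangle+o_p(1). \tag{18}
$$
Both terms on the left are thus $O_p(1)$.

Using (17) again, with $P_4(\hat cm_n)=\langle\hat b-\hat r,\omega_n\rangle$, we obtain
$$
\begin{aligned}
\hat\tau^{(1)}={}&P_4\mu(X;\hat\xi)+\langle\hat b,\omega_n\rangle-\langle\hat r,\omega_n\rangle-P_4\{\hat c(m_n-m)\}+P_4(\hat cM\zeta)\\
&+2n^{-1/2}\langle W(\hat c),\Delta\rangle+2P_4\{\hat c\zeta(m_n-m)\}-P_4\{\hat cR(\hat M-M)^2\}.
\end{aligned} \tag{19}
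$$
The first term is $P_4U+E(\dot\mu)^\top\delta+o_p(n^{-1/2})$. The second is $E(\pi Sw)+O_p(n^{-1/2})$, by Lemma 1(b) with $c_n=0$. Every other term is $O_p(\rho_n)$, by (13), (14), (16), (18) and $|\hat c|\le(1+\|\hat c\|_n)d$. With (3), this proves the bound.

If $\omega$ is orthogonal to every $E(c\phi)$, then taking $c=\langle\omega,\phi\rangle/V^4$ shows that $TJ\omega=0$. Under Assumption 2, the elements $E(c\phi)$ are therefore dense, and $\rho_n\to0$. The assertion under Assumption 3 is immediate. ∎

### S3. Proof of Theorem 2

*The weights.* Put
$$
\tilde c=\hat c-c_0,\qquad \varrho=\sqrt n\,\hat r,\qquad Z=\sqrt n\hat J^*\hat B(c_0).
$$
Then $\sqrt nP_4(\tilde c\hat\phi)=Z-\varrho$. By (13), $\|\varrho\|+\|\tilde c\|_n=O_p(1)$. In the unrestricted model, $Z$ is tight by Lemma 1(c). In the logistic model, it is tight because it is $O_p(1)$ and finite-dimensional.

The first-order condition in (6) is
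$$
\hat c_iV(X_i)^4=\sqrt n\langle\varrho,\hat\phi(X_i)\rangle. \tag{20}
$$
Hence $P_4(\langle\varrho,\hat\phi\rangle^2/V^4)=\|\hat c\|_n^2/n=o_p(1)$, and Lemma 2 gives $\langle\varrho,Z\rangle=o_p(1)$. Multiplying (20) by $\tilde c_i$ and averaging yields
$$
\|\tilde c\|_n^2+\|\varrho\|^2=\langle\varrho,Z\rangle-P_4(\tilde c\,c_0V^4). \tag{21}
$$
For each fixed $\omega$, Lemma 1(a) gives
$$
P_4(\tilde c\langle\omega,\phi\rangle)=n^{-1/2}\langle\omega,Z-\varrho\rangle+o_p(1)=o_p(1). \tag{22}
$$

The minimum-norm solution $c_0$ is orthogonal to the kernel of $c\mapsto E(c\phi)$. It therefore lies in the $\|\cdot\|_V$-closure of $\{\langle\omega,\phi\rangle/V^4:\omega\in\mathcal K\}$. Approximating $c_0$ by such a function, and using (22), the Cauchy–Schwarz inequality and the law of large numbers, shows that the last term of (21) is $o_p(1)$. Thus
$$
\|\hat c-c_0\|_n=o_p(1),\qquad\|\hat r\|=o_p(n^{-1/2}). \tag{23}
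$$

*The odds.* By (23), $\|d-d_0\|_n=o_p(1)$, where $d_0=|c_0|/(1+\|c_0\|_V)+V^{-2}$. By (16),
$$
W(d)=\sqrt nP_4(d_0\zeta\phi)+o_p(1),\qquad W(\hat c)=\sqrt nP_4(c_0\zeta\phi)+o_p(1),
$$
so both are tight. Since $d\ge V^{-4}$, (15) and (18) show that Lemma 2 applies with $g_n=\Delta$. The right side of (18) is then $o_p(1)$. Hence
$$
\|\Delta\|=o_p(1),\qquad P_4\{dR(\hat M-M)^2\}=o_p(n^{-1/2}). \tag{24}
$$

*The expansion.* By (14), (16), (23) and (24), the term $\langle\hat r,\omega_n\rangle$ and the second line of (19) are $o_p(n^{-1/2})$. In the remaining terms, $\hat c$ may be replaced by $c_0$. Moreover,
$$
\langle\hat b,\omega_n\rangle-P_4(c_0m_n)=\langle w,\hat B(c_0)\rangle+O_p(n^{-1}).
$$
Therefore
$$
\hat\tau^{(1)}=P_4(U+c_0m+c_0M\zeta)+E(\dot\mu)^\top\delta+\langle w,\hat B(c_0)\rangle+o_p(n^{-1/2}).
$$
Insert Lemma 1(c), and use $E(c_0m)=E(R\,Sw)$ and $1-\pi m=\pi$. This gives
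$$
\hat\tau^{(1)}=P_4(U+c_0M\zeta)+P_3(R\,Sw)+P_2\{R\lambda_{c_0}(\epsilon)\}/\eta+\{\eta\bar\mu+\Gamma(c_0)\}^\top P_1\chi+o_p(n^{-1/2}).
$$
All summands are square-integrable. Each fold plays each role once in the four rotations, so averaging proves (8). ∎

### S4. Proof of Theorem 3

For $h\in\mathcal D$, (3) gives $\tau_t=E\{U+(Sw+tSh)/(M+tTh)\}$. Since $|Th|\le Cm$, dominated convergence shows that its derivative at zero is
$$
\dot\tau(h)=E(\pi Sh-\pi^2Sw\,Th).
$$
Only the law of $R$ given $X$ changes in the observed data. The $\chi^2$-divergence for one observation is $t^2|h|_0^2+o(t^2)$, where $|h|_0^2=E\{(\pi Th)^2/m\}$ and $0/0=0$.

Suppose that $|\dot\tau(h)|\le C|h|_0$ on $\mathcal D$. By the Riesz representation theorem, $\dot\tau(h)=E(g\pi Th/\sqrt m)$ for some square-integrable $g$ vanishing on $\{m=0\}$. Then $c=\pi^2Sw+\pi g/\sqrt m$ satisfies (4) on $\mathcal D$, and $E\{m(cM-\pi Sw)^2\}=E(g^2)$. This contradicts the hypothesis.

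Hence some $h$ has $|h|_0\le1/2$ and $\dot\tau(h)>2A$. At $t=N^{-1/2}$, Pinsker's inequality shows that the two sample laws are eventually within total variation distance $1/2$. Their means eventually differ by more than $2A/\sqrt N$. The two error probabilities therefore sum to at least $1/2$.

Under Assumption 4, $m$, $1/m$ and $Sw$ are bounded, so the moment condition is equivalent to $E(c^2)<\infty$. Also, $\mathcal D$ contains $g(x_1)1_B(y)$ for every $g\in\mathcal G$ and bounded Borel set $B$. It is thus dense in $\mathcal H$, and (4) extends from $\mathcal D$ to $\mathcal H$ by continuity. ∎

### S5. Proof of Theorem 4

Let $\mathcal S$ be the closure of $TJ\mathcal K$ in $L^2(X)$. Put $\dot\mu_c=\dot\mu-\bar\mu$ and $m'=\partial_um=-\langle w,\Lambda(\cdot;f')\rangle$. The quadratic $Q$ is strongly convex on $L^2(X)$, with half-gradient
$$
\dot Q(c)=mM(cM-\pi Sw)-m'\dot\mu_c^\top I_1^+\Gamma(c).
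$$
Its constrained minimizer $c_0$ therefore exists, is unique, and satisfies $\dot Q(c_0)\in\mathcal S$.

*Asymptotic linearity.* By (24), $\|\tilde w-w\|=o_p(1)$. By (5) and (10), the estimates of $m$, $Sw$ and the integrals in $\Gamma$ are uniformly consistent. The estimate of $\dot\mu$ is consistent in mean square, by dominated convergence. By (10) and the Sobolev inequality, the estimate of $I_f$ differs from $\int f'^2/(f+1/\log n)$ by $o_p(1)$, and this integral increases to $I_f$.

Comparison with $c_0$ in the modified problem (6) again gives $\|\varrho\|+\|\hat c\|_n=O_p(1)$. In (20), the left side becomes the empirical half-gradient of $\hat Q$ at $\hat c$, whose norm is $O_p(1)$. So Lemma 2 still gives $\langle\varrho,Z\rangle=o_p(1)$. Multiplying by $\tilde c$ and averaging now yields
$$
P_4(mM^2\tilde c^2)+\|\varrho\|^2\le-P_4\{\tilde c\,\dot Q(c_0)\}+o_p(1).
$$
The right side is $o_p(1)$, by (22) and $\dot Q(c_0)\in\mathcal S$. Thus (23) holds. Since $\hat Q$ is $\mathcal F$-measurable, the rest of Section S3 applies unchanged.

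*The function $\psi$ is a gradient.* Consider submodels that make the following changes simultaneously:

* tilt the law of $X$ by a bounded centred $s_X$;
* tilt $f$ by a bounded $g$ with $Eg(\epsilon)=E\{\epsilon g(\epsilon)\}=0$;
* move $\xi$ in a direction $t$;
* move $w$ in a direction $h$, where $h\in\mathcal D$ in the unrestricted model and $h\in J\mathcal K$ in the logistic model.

They are differentiable in quadratic mean, with scores
$$
s_X+Rg(\epsilon)+R\varsigma(\epsilon)\dot\mu^\top t+\zeta\pi\dot m/m,\qquad \dot m=Th+\langle w,\Lambda(\cdot;gf)\rangle+m'\dot\mu^\top t. \tag{25}
$$
Differentiate $\tau=E(U+\pi Sw-c_0Tw+c_0m)$, holding the function $c_0$ fixed. The direct contribution of $h$ vanishes by (4), leaving
$$
E\{s_X(U+\pi Sw)\}+E\{(c_0-\pi^2Sw)\dot m\}+E(\lambda_{c_0}g)+\{\eta\bar\mu+\Gamma(c_0)+\bar\mu E(\lambda_{c_0}\varsigma)\}^\top t. \tag{26}
$$
With $t_0=I_1^+\Gamma(c_0)$, (8) and (9) give
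$$
\psi=(U+\pi Sw-\tau)+\zeta(c_0M-\pi Sw)+R\{\epsilon+\lambda_{c_0}(\epsilon)/\eta\}+R\varsigma(\epsilon)\dot\mu_c^\top t_0.
$$
Using $E(\zeta^2\mid X)=m$ and $E\{\epsilon\varsigma(\epsilon)\}=1$, its inner product with (25) equals (26).

*The function $\psi$ lies in the tangent space.* We first show that $\langle w,\Lambda(\cdot;g)\rangle\in\mathcal S$ whenever $vg\in L^2$. In the logistic model, this function is a multiple of $m$. In the unrestricted model, let $c\perp\mathcal S$. The $\mathcal G$-valued measure $B\mapsto E\{cK(X_1,\cdot)1(U\in B)\}$ then has zero convolution with $f$, so its Fourier transform vanishes near the origin. That transform is entire because $U$ is bounded. Hence the measure is zero, and $c\perp\langle w,\Lambda(\cdot;g)\rangle$.

In particular, $m'\in\mathcal S$. The closed span of (25) contains $\zeta\pi\mathcal S/m$ and all centred square-integrable functions of $X$. Using the tilts of $f$ and the intercept direction, it therefore also contains $Rg(\epsilon)$ for every centred $g\in L^2(f)$. Finally,
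$$
\zeta(c_0M-\pi Sw)+R\varsigma\dot\mu_c^\top t_0=\zeta\pi\dot Q(c_0)/m+(R\varsigma+\zeta\pi m'/m)\dot\mu_c^\top t_0,
$$
and the last term is a score for $\xi$, because $\mu$ has an intercept. So $\psi$ is a gradient in the tangent space. The estimator is therefore regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

### S6. Proof of Proposition 1

For completeness, it suffices to show that $Th=0$ almost surely implies $h(x_1,\cdot)=0$ almost everywhere for almost every $x_1$. Fubini's theorem and the condition on $\mathcal G$ then give $h=0$.

(i) The function $u\mapsto Th(x_1,u)$ is entire and vanishes on a set of positive measure, so it vanishes identically. Uniqueness of the Laplace transform of $h(x_1,y)e^{-y^2/(2\sigma^2)}$ proves completeness.

Since $Sh=\sigma^2\partial_uTh$, integration by parts gives (4) with
$$
c=-\sigma^2\partial_uq/p=\pi^2Sw-\sigma^2\pi\,\partial_u\log p.
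$$
The boundary terms vanish because $qTh$ and its derivative are integrable in $u$. As $|Sw|\le CV$, we have $\|c\|_V<\infty$.

(ii) Suppose that a function is smooth on $|{\rm Re}\,z|\le a'$ and analytic in the interior, and that it and its first $j$ derivatives are $O\{(1+|z|)^{-2}\}$. Then it equals $\int e^{zy}\nu(y)\,dy$ for a function satisfying
$$
|\nu(y)|\le C(1+|y|)^{-j}e^{-a'|y|}.
$$
This follows by moving the inversion contour to ${\rm Re}\,z=\pm a'$ and integrating by parts $j$ times.

Apply this fact to $(M_1'/M_1)(z)(a'+1-z)^{-l}$, taking first $j$ and then $l$ large. Put $g=\nu*(a'+1+\partial_u)^lq$. The conditions on $q$ give $|g|\le Cq$, and Fourier transformation gives $g*f=q*(\iota f)$. Thus $c=g/p$ is bounded and solves (4).

For completeness, note that $q>0$ everywhere, so $Th(x_1,\cdot)=0$ almost everywhere on $\mathbb R$. Since $\log M_1$ grows at most polynomially in the strip, the same fact applies to $\exp\{-(tz)^{4l}\}/M_1(z)$ for large $l$, every $t>0$ and every $j$. Call its inverse transform $\nu_t$. Then $\nu_t*f=t^{-1}k_0(\cdot/t)$, where $k_0$ has integral one and decays faster than every exponential. By Fubini's theorem,
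$$
\int h(x_1,u+ty)k_0(y)\,dy=\int\nu_t(y)\,Th(x_1,u+y)\,dy=0.
$$
As $t\to0$, the left side converges to $h(x_1,\cdot)$ in $L^2(v^{-2})$. ∎
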